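# Pairwise Gaussian dependence in large factor portfolios: a sharp central limit threshold and the Vasicek formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian factor copulas are often validated pair by pair, but they are used to evaluate whole portfolios. We study what exact normality of all pairs implies when nothing else is assumed about the joint law. Consider $k$ standard normal variables that are pairwise jointly normal with common correlation $\rho_k$, where $\rho_k$ is bounded away from $1$ and $k\rho_k\to\infty$. Their standardised sum is asymptotically normal for every choice of joint laws if and only if $\rho_k\log k\to\infty$. If $\rho_k\log k\to0$, every centred law with variance at most one is a possible limit. In the Epps–Pulley distance, the worst-case error has exact order $(\log(e+\rho_k\log k))^{-3/2}$. For unequal one-factor loadings, we obtain a corresponding series criterion. For fixed correlation and default probability, the loss of a homogeneous credit portfolio converges to the Vasicek law, with exact worst-case rate $(\log\log k)^{-3/2}$ in the same distance. For multi-factor portfolios with a limiting composition, we give an algebraic criterion for the pairs to determine the limiting loss laws.

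*Keywords:* pairwise normality; Gaussian copula; factor copula model; central limit theorem; Vasicek distribution; model risk; Hardy's uncertainty principle

## 1. Introduction

Gaussian factor copulas underlie much of portfolio credit risk measurement, see Vasicek (2002) and Gordy (2003). In high dimension it is natural to check their fit one pair of assets at a time. Woźny et al. (2024), motivated in part by Incremental Risk Charge and Default Risk Charge models, developed such a pairwise test from conditional covariances and the 20/60/20 rule. Capital, however, depends on the joint behaviour of all assets. If every bivariate copula is exactly the presumed Gaussian one, what follows for the portfolio?

Most known results advise caution. The central limit theorem can fail for pairwise independent variables, even with normal margins, see Janson (1988) and Avanzi et al. (2021). For the effect of partially specified dependence on portfolio risk, we refer to Frey and McNeil (2003), Embrechts and Puccetti (2010), and De Vecchi et al. (2026). In the other direction, Zheng and Zhou (2026) proved a conjecture of Newman (2026): an infinite exchangeable sequence with one jointly normal pair is a Gaussian process. This is the closest earlier result. It gives no finite-portfolio estimate and does not cover vanishing correlations or unequal loadings.

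In this paper, we locate the boundary between these two behaviours. For a common correlation $\rho_k$ bounded away from $1$, with $k\rho_k\to\infty$, normal pairs force the central limit theorem exactly when $\rho_k\log k\to\infty$. Below this scale they say nothing about the limit beyond its mean and a bound on its variance (Theorem 3). For an infinite sequence with correlations $a_ia_j$, where $0<|a_i|<1$ and $\sum a_i^2=\infty$, they force the common factor to be normal exactly when

$$\sum_i e^{-\lambda/a_i^2}=\infty\quad\text{for every }\lambda>0,$$

see Theorem 2. We also find the exact order of the worst-case error in the Epps–Pulley distance. For a homogeneous credit portfolio with fixed parameters it is $(\log\log k)^{-3/2}$, compared with $O(1/k)$ under joint normality (Theorem 4). With several factors and a limiting portfolio composition, the answer depends on the planes spanned by pairs of loading vectors (Theorem 6).

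Our main tool is a random entire function whose second moments depend only on the bivariate laws. A finite-range version of the uncertainty principle of Hardy (1933) shows that this function is nearly an exponential. For the lower bounds, we replace the value of the factor by a random signed measure in a way that no pair can detect.

Several ingredients come from earlier work. The idea of applying Hardy's principle to localised second moments is due to Zheng and Zhou (2026). Controlling a logarithm through zeros is familiar from the theory around Cramér's decomposition theorem, see Linnik and Ostrovskii (1977). Our examples combine Fejér–Riesz factorisation with fast decreasing polynomials of the kind studied by Ivanov and Totik (1990). The algebraic step in Theorem 6 is the sharp Cramér–Wold argument of Cuesta-Albertos et al. (2007).

Section 2 fixes the notation. Section 3 contains the central limit results, and Section 4 deals with portfolio losses. All proofs are in Appendix A.

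## 2. Preliminaries

A family of random variables is *pairwise Gaussian* if any two of its members have a centred, possibly degenerate, bivariate normal law. The variables $X_i$ always have unit variance. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

### 2.1. Factor correlation structures

Let $a_i\in\mathbb R^r$, $|a_i|<1$, be a finite or infinite sequence of *loadings*. We denote by $\mathcal P(a)$ the class of pairwise Gaussian sequences $X=(X_i)$ with $\mathbb E[X_iX_j]=\langle a_i,a_j\rangle$ for $i\ne j$. It contains the *Gaussian model*

$$G_i=\langle a_i,W\rangle+\sqrt{1-|a_i|^2}\,\varepsilon_i,$$

where $W\sim N_r(0,I)$ and $\varepsilon_i\sim N(0,1)$ are independent. For $k$ scalar loadings equal to $\sqrt\rho$, we write $\mathcal P(k,\rho)$. No exchangeability or conditional independence is assumed in these classes.

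We repeatedly use the following *transfer principle*: the $L^2$ norm of a sum, or integral, of functions of single variables depends only on the bivariate laws. In particular, $G_i\mapsto X_i$ extends to an isometry of the closed linear spans. If the smallest eigenvalue of $\sum_{i\le k}a_ia_i^\top$ tends to infinity, then

$$Z_k:=\Big(\sum_{i\le k}a_ia_i^\top\Big)^{-1}\sum_{i\le k}a_iX_i$$

converges in $L^2$, because its Gaussian counterpart converges to $W$. We call the limit $Z$ the *common factor* of $X$.

### 2.2. Measuring the error

For real random variables $Y,Y'$, set

$$d(Y,Y'):=\Big(\int_{\mathbb R}\big|\mathbb Ee^{\mathrm itY}-\mathbb Ee^{\mathrm itY'}\big|^2\phi(t)\,dt\Big)^{1/2}.$$

This is the distance behind the test of Epps and Pulley (1983) and the BHEP benchmark in Woźny et al. (2024). It metrises weak convergence and satisfies $d(Y,Y')\le\min(2,\mathbb E|Y-Y'|)$. A *test function* is a real function $F$ whose Fourier transform is smooth and compactly supported. By Fourier inversion,

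$$|\mathbb EF(Y)-\mathbb EF(Y')|\le C_F\,d(Y,Y').\tag{1}$$

## 3. The central limit theorem under pairwise normality

In this section $W\sim N(0,1)$. We begin with a bound that needs no factor structure.

**Theorem 1 (Normal approximation).** *Let $Y_1,\dots,Y_k$ be pairwise Gaussian with covariances $c_{ij}$, and let $w_i\ge0$ sum to one. Put*

$$Y:=\sum_iw_iY_i,\qquad K(\lambda):=\sum_{i,j}w_iw_je^{\lambda(c_{ij}-1)}.$$

*If $K(\Lambda)\le2$ and $K(-\Lambda)\le2$ for some $\Lambda>0$, then $d(Y,W)\le C(\log(e+\Lambda))^{-3/2}$.*

For non-zero scalar loadings, define

$$\Lambda(a):=\inf\Big\{\lambda>0:\ \sum_ie^{-\lambda/a_i^2}\le1\Big\},\qquad\inf\emptyset:=\infty.$$

Our main result shows that this number measures how well the pairs determine the law of the factor.

**Theorem 2 (One-factor structures).** *Let $0<|a_i|<1$ and $\sum_{i=1}^\infty a_i^2=\infty$.*

1. *The common factor of every $X\in\mathcal P(a)$ is normal if and only if $\sum_ie^{-\lambda/a_i^2}=\infty$ for every $\lambda>0$.*
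2. *If $\Lambda(a)<\infty$ and $|a_i|\le\bar a<1$ for all $i$, then*

$$\frac{c(\bar a)}{(\log(e+\Lambda(a)))^{3/2}}\le\sup_{X\in\mathcal P(a)}d(Z,W)\le\frac{C}{(\log(e+\Lambda(a)))^{3/2}}.$$

For example, if $a_i^2=(\log(i+2))^{-\gamma}$ with $\gamma>0$, normality is forced exactly when $\gamma<1$. Equal loadings give the following transition.

**Theorem 3 (The threshold).** *Let $0<\rho_k\le\bar\rho<1$ and $k\rho_k\to\infty$. For $X\in\mathcal P(k,\rho_k)$, put $S_k:=(k\sqrt{\rho_k})^{-1}\sum_{i\le k}X_i$, so that $\operatorname{Var}S_k\to1$.*

1. *For all large $k$, with constants depending only on $\bar\rho$,*
$$\sup_{X\in\mathcal P(k,\rho_k)}d(S_k,W)\asymp(\log(e+\rho_k\log k))^{-3/2}.$$
*In particular, $S_k\xrightarrow{d}N(0,1)$ for every choice of joint laws if and only if $\rho_k\log k\to\infty$.*
2. *If $\rho_k\log k\to0$, then every law with mean zero and variance at most one is the limit of $S_k$ for some choice of joint laws.*

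Theorem 1 also applies to time series.

**Corollary 1.** *Let $(X_i)$ be pairwise Gaussian with $\mathbb E[X_iX_j]=r_{|i-j|}$. Suppose that $r_n$ is non-increasing, and that $r_n\log n$ is eventually non-decreasing and tends to infinity. Then $(n\sqrt{r_n})^{-1}\sum_{i\le n}X_i\xrightarrow{d}N(0,1)$.*

**Remark 1 (Interpretation of the threshold).** In the Gaussian model with small loadings, an observation $X_i$ depends on the factor value $z$ essentially through $e^{a_iX_iz}$. For equal loadings, the numbers $a_iX_i$ fill a range of order $\sqrt{\rho\log k}$. A signed measure can imitate a point mass as long as its Laplace transform is positive on that range. The same scale governs maxima of jointly Gaussian sequences, see Berman (1964) and Mittal and Ylvisaker (1975).

## 4. Large portfolio losses in factor copula models

Obligor $i$ defaults when $X_i\le\Phi^{-1}(p_i)$. Thus the results below concern only the copula and the default probabilities.

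### 4.1. Homogeneous portfolios

Fix $p,\rho\in(0,1)$ and put

$$L_k:=\frac1k\sum_{i\le k}1_{\{X_i\le\Phi^{-1}(p)\}},\qquad\ell(z):=\Phi\Big(\frac{\Phi^{-1}(p)-\sqrt\rho\,z}{\sqrt{1-\rho}}\Big).\tag{2}$$

The law of $\ell(W)$ is the Vasicek distribution.

**Theorem 4 (The Vasicek formula from pairs).** *For all large $k$, with constants depending only on $p$ and $\rho$,*

$$\sup_{X\in\mathcal P(k,\rho)}d(L_k,\ell(W))\asymp(\log\log k)^{-3/2}.$$

*The lower bound already holds among exchangeable vectors.*

In the Gaussian model this distance is $O(1/k)$, since $L_k-\ell(W)$ is conditionally centred with variance at most $1/k$. Pairwise validation therefore justifies the Vasicek limit, but gives a far weaker guarantee for finite portfolios.

### 4.2. Several factors

The next result holds for an arbitrary correlation structure.

**Theorem 5 (Weak limits).** *If $(X_i)_{i\ge1}$ is pairwise Gaussian with unit variances, then the closure of $\{X_i:i\ge1\}$ in the weak topology of $L^2$ is pairwise Gaussian.*

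Now let the obligor types $(a_i,p_i)$ lie in a compact subset of $\{a\in\mathbb R^r:|a|<1\}\times(0,1)$. Assume that their empirical distributions converge weakly to $\Pi$, and that the support $\mathcal A$ of the first marginal of $\Pi$ spans $\mathbb R^r$. For a continuous exposure function $w\ge0$, set

$$L_k^w:=\frac1k\sum_{i\le k}w(a_i,p_i)1_{\{X_i\le\Phi^{-1}(p_i)\}},\qquad\ell^w(z):=\int w(a,p)\,\Phi\Big(\frac{\Phi^{-1}(p)-\langle a,z\rangle}{\sqrt{1-|a|^2}}\Big)d\Pi.$$

Let $\operatorname{Sec}\mathcal A:=\{sa+ta':a,a'\in\mathcal A,\ s,t\in\mathbb R\}$.

**Theorem 6 (Multi-factor criterion).** *Under these assumptions, the following statements hold.*

1. *For every $X\in\mathcal P(a)$ and every $w$, we have $L_k^w\to\ell^w(Z)$ in $L^2$.*
2. *If no non-zero polynomial vanishes on $\operatorname{Sec}\mathcal A$, then $Z\sim N_r(0,I)$ for every $X\in\mathcal P(a)$. All limiting loss laws then agree with the Gaussian model.*
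3. *If a non-zero polynomial vanishes on $\operatorname{Sec}\mathcal A$ and all $a_i$ belong to $\mathcal A$, then for some $X\in\mathcal P(a)$ and some $w$ the limiting loss law differs from that of the Gaussian model.*

**Remark 2 (Number of factors).** For $r\le2$ we have $\operatorname{Sec}\mathcal A=\mathbb R^r$, so pairs always suffice. They also suffice when $\mathcal A$ has positive Lebesgue measure. They never suffice if $r\ge3$ and the portfolio consists of finitely many sectors, each with one loading vector and a positive limiting share. Indeed, a product of linear forms then vanishes on $\operatorname{Sec}\mathcal A$.

**Remark 3 (Scope).** We assume exact pairwise normality and do not study the sampling error of pairwise tests. The rates are sharp for $d$; we make no such claim for the Kolmogorov distance or for individual quantiles.

## Appendix A. Technical lemmas and proofs

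### A.1. The analytic estimate

We start with a finite-range form of Hardy's principle.

**Lemma 1.** *Let $\Lambda>1$ and let $f$ be entire. Suppose that $|f|\le1$ on $[0,\Lambda]$ and that $|f(u)|\le e^{|u|+\operatorname{Re}u}$ for $|u|\le\Lambda$. Then $|f(u)|\le\exp(112|u|/\log\Lambda)$ for $|u|\le\sqrt\Lambda$.*

*Proof.* Suppose that $\log|f(u)|\le b|u|$ for $|u|\le r$, where $b\le2$ and $r\le\Lambda$. Put $\alpha=b/4$ and consider the sector $0\le\arg u\le\pi-\alpha$, $|u|\le r$. The subharmonic function $\log|f(u)|-\tan(\alpha/2)\operatorname{Im}u$ is at most $0$ on its straight sides and at most $br$ on its arc. The harmonic measure of the arc at $u$ is at most $\frac4\pi\arctan\big((|u|/r)^{\pi/(\pi-\alpha)}\big)$. Hence

$$\log|f(u)|\le\alpha|u|+2b|u|(|u|/r)^{\alpha/\pi}.$$

For $\pi-\alpha\le\arg u\le\pi$, this follows directly from the hypothesis. The lower half-plane is treated in the same way. Since $4\pi\log8<27$, we obtain $\log|f(u)|\le b|u|/2$ for $|u|\le re^{-27/b}$.

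Start with $b=2$ and $r=\Lambda$. After $n$ steps, $b=2^{1-n}$ and $r\ge\Lambda e^{-14\cdot2^n}$. Take the largest $n\ge0$ with $28\cdot2^n\le\log\Lambda$. If there is none, the initial bound suffices. ∎

In the setting of Theorem 1, define

$$U(z):=\sum_iw_i\exp\big(zY_i-\tfrac12(c_{ii}-1)z^2\big),\qquad z\in\mathbb C.$$

Then $U(0)=1$, $U'(0)=Y$, and $U>0$ on $\mathbb R$. Pairwise normality gives

$$\mathbb E[U(z)U(z')]=e^{(z+z')^2/2}K(zz').\tag{A.1}$$

By convexity, $|K(\lambda)|\le2$ for complex $|\lambda|\le\Lambda$. Schwarz's lemma then gives $|K(\lambda)-1|\le3|\lambda|/\Lambda$ on this disc.

**Proposition 1.** *Under the assumptions of Theorem 1, let $\Lambda$ exceed a sufficiently large absolute constant and put $s=(\log\Lambda/112)^{1/2}$. There is a real random variable $V$ with $\mathbb EV^2\le Cs^{-4}$ such that*

$$\mathbb E\big|U(\mathrm it)^n-e^{\mathrm intY}(1-nVt^2)\big|\le C|t|^3s^{-3},\qquad|t|\le s/2,\quad n=1,2.\tag{A.2}$$

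*Moreover, for all real $t$,*

$$\big|\mathbb Ee^{\mathrm itY}-e^{-t^2/2}\big|+t^2\big|\mathbb E[Ve^{\mathrm itY}]\big|\le Ct^2(1+|t|)s^{-3}.\tag{A.3}$$

*Proof.* Put $R=\Lambda^{1/4}/2$. We may assume $R\ge s^3\ge1$.

*Step 1: the even part.* Define an entire function $\Psi$ by $\Psi(z^2)=U(z)U(-z)$. It is non-negative on $\mathbb R$, since $U>0$ on $\mathbb R$ and $\Psi(-t^2)=|U(\mathrm it)|^2$. By (A.1), $\mathbb E|\Psi(u)|=K(-u)\le2$ on $[0,\Lambda]$. By (A.1) and the Cauchy–Schwarz inequality, $\mathbb E|\Psi(u)|\le2e^{|u|+\operatorname{Re}u}$ for $|u|\le\Lambda$.

Thus Lemma 1 applies to $\frac12\mathbb E[\vartheta\Psi]$ for every complex random variable $\vartheta$ with $|\vartheta|\le1$. Choosing $\vartheta$ to cancel the phase of $\Psi$ at a given point yields

$$\mathbb E|\Psi(u)|\le2e^{|u|/s^2},\qquad|u|\le4R^2.\tag{A.4}$$

Let $M=\max_{|u|\le s^2}|\Psi(u)|\ge1$. Cauchy's formula on $|u|=2s^2$ gives $\mathbb EM\le C$. For complex $|x|\le1/2$, Cauchy's estimates give

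$$|\Psi(s^2x)-1-s^2\Psi'(0)x|\le2M|x|^2.$$

Non-negativity at $x=\pm1/(2\sqrt M)$ implies $s^2|\Psi'(0)|\le3\sqrt M$. Therefore

$$|\Psi(s^2x)-1|\le3\sqrt M|x|+2M|x|^2,\qquad|x|\le1/2.\tag{A.5}$$

Set $V=\Psi'(0)/2$. Then $V^2\le3Ms^{-4}$.

*Step 2: the zeros.* Let $z_j$ be the zeros of $U$ in $|z|<R$, with multiplicity. The number $n(r)$ of zeros of $U$ in $|z|\le r$ equals the number of zeros of $\Psi$ in $|u|\le r^2$. Jensen's formula on $|u|=er^2$, together with (A.4), gives

$$\mathbb En(r)\le\log2+er^2/s^2\quad(r\le R),\qquad n(s/2)\le\log M.$$

By (A.5), every zero satisfies $|z_j|\ge sM^{-1/4}/2$. The zeros in $|z|\le s/2$ therefore contribute at most $8s^{-3}M^{3/4}\log M\le Cs^{-3}M$ to $\sum_j|z_j|^{-3}$. Summing the remaining contributions over dyadic annuli, we get $\mathbb E\sum_j|z_j|^{-3}\le Cs^{-3}$.

Let $m$ be the average of $\log^+|U|$ over $|z|=R$. By (A.1), $\mathbb Em\le R^2+1$. Consequently,

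$$T:=\sum_j|z_j|^{-3}+(1+4m)R^{-3}+Ms^{-3}\quad\text{satisfies}\quad\mathbb ET\le Cs^{-3}.$$

*Step 3: the expansion.* Near zero, $\log U(z)=Yz+Vz^2+\sum_{l\ge3}b_lz^l$. The Poisson–Jensen formula gives

$$b_l=\frac1{\pi R^l}\int_0^{2\pi}\log|U(Re^{\mathrm i\theta})|e^{-\mathrm il\theta}d\theta-\frac1l\sum_j\Big(z_j^{-l}-\frac{\bar z_j^{\,l}}{R^{2l}}\Big).$$

The circular average of $\log|U|$ is non-negative, so that of $|\log|U||$ is at most $2m$. Hence $|b_l|\le4mR^{-l}+\sum_j|z_j|^{-l}$.

Let $|t|\le s/2$, so that $V^2t^4\le2T|t|^3$. If $T|t|^3\le1/8$, then $|t|\le R/2$ and $|t|\le|z_j|/2$ for all $j$. Thus $\sum_{l\ge3}|b_l||t|^l\le2T|t|^3$, and exponentiation gives

$$\big|U(\mathrm it)^n-e^{\mathrm intY}(1-nVt^2)\big|\le CT|t|^3,\qquad n=1,2.$$

If $T|t|^3>1/8$, the same bound holds, because (A.5) gives $|U(\mathrm it)|^2\le C(1+Mt^4s^{-4})\le CT|t|^3$. This proves (A.2).

Finally, put $A=\mathbb Ee^{\mathrm itY}$ and $B=t^2\mathbb E[Ve^{\mathrm itY}]$. Apply (A.1) and (A.2) to $U(\mathrm it)$ and to $U(\mathrm it/2)^2$. For $|t|\le s/2$, this gives

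$$A-B=e^{-t^2/2}+O(|t|^3s^{-3}),\qquad A-\tfrac12B=e^{-t^2/2}+O(|t|^3s^{-3}+t^2/\Lambda).$$

Solving for $A$ and $B$ proves (A.3) in this range. For $|t|>s/2$, it follows from $\mathbb E|V|\le Cs^{-2}$. ∎

### A.2. Construction of pairwise Gaussian laws

Here the loadings are non-zero scalars. For a signed measure $\xi$, write $\xi(f)=\int f\,d\xi$, and let $\|\xi\|$ be its total variation. Put

$$\sigma_i^2=1-a_i^2,\qquad\nu_i^z=N(a_iz,\sigma_i^2),\qquad\nu_i^\xi=\int\nu_i^z\,\xi(dz).$$

The density of $\nu_i^\xi$ at $x$ has the sign of

$$\int\exp\Big(\frac{a_ix}{\sigma_i^2}z-\frac{a_i^2}{2\sigma_i^2}z^2\Big)\xi(dz).\tag{A.6}$$

Fix a compact interval $S$, a number $A\ge1$, and intervals $B_i=[-b_i,b_i]$ with $b_i\ge2\max_{z\in S}|a_iz|$. A signed measure $\xi$ on $S$ is *admissible* if $0<\|\xi\|\le A\xi(1)$ and each $\nu_i^\xi$ is non-negative on $B_i$. Let $\upsilon$ be the uniform law on $[-1,1]$. Put $\tau_i=3Ae^{-b_i^2/16}$, and let $\Gamma$ satisfy $\upsilon\le\Gamma\nu_i^z$ for all $i$ and all $z\in S$.

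**Lemma 2.** *Let $\Theta$ be a finite measure on admissible measures of mass one. Suppose that, for some $q\ge0$ supported on $S$ and all bounded Borel $f_1,f_2$,*

$$\int\xi(f_1)\xi(f_2)\,\Theta(d\xi)=\int f_1f_2\,q\,dz.\tag{A.7}$$

*Assume that $\sum\tau_i\le1$ and $q\exp(2\Gamma\sum\tau_i)\le\phi$. Then there are product probability measures $P^\xi=\bigotimes_i\mu_i^\xi$ such that*

$$P:=\operatorname{Law}(G)+\int P^\xi\,\Theta(d\xi)-\int P^{\delta_z}q(z)\,dz\tag{A.8}$$

*is the law of an element of $\mathcal P(a)$. Moreover, $\|\mu_i^\xi-\nu_i^\xi\|\le5\tau_i$, the mean of $\mu_i^\xi$ is within $\tau_i(1+|\xi(\mathrm{id})|)$ of $a_i\xi(\mathrm{id})$, and its second moment is bounded in terms of $A$ and $S$.*

*Proof.* For $z\in S$ and a standard normal $\varepsilon$,

$$\int_{B_i^c}(1+|x|)\,d\nu_i^z\le\mathbb E\big[(1+2|\varepsilon|)1_{\{|\varepsilon|>b_i/2\}}\big]\le3e^{-b_i^2/16}.$$

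Thus $\int_{B_i^c}(1+|x|)\,d|\nu_i^\xi|\le\tau_i$ for admissible $\xi$ of mass one. Define

$$\mu_i^\xi:=(1-\tau_i)\nu_i^\xi|_{B_i}+\big(\xi(1)-(1-\tau_i)\nu_i^\xi(B_i)\big)\upsilon.$$

The coefficient of $\upsilon$ lies in $[0,2\tau_i]$. Hence $\mu_i^\xi$ is a probability measure, and the stated estimates follow from the definition.

Point masses on $S$ are admissible, and $\mu_i^{\delta_z}\le(1+2\Gamma\tau_i)\nu_i^z$. Therefore $q(z)P^{\delta_z}\le\phi(z)\bigotimes_i\nu_i^z$, which shows that $P\ge0$. Finally, $\mu_i^\xi$ is linear in $\xi$. Taking $f_1(z)=\mu_i^{\delta_z}(E)$ and $f_2(z)=\mu_j^{\delta_z}(E')$ in (A.7), we see that the last two terms of (A.8) have the same bivariate marginals. ∎

The next lemma supplies the signed measures. We write $\check m$ for the reflection of $m$.

**Lemma 3.** *Fix $\beta\ge2$. For every sufficiently large integer $J$, with $R=3^{J/2}$, there are real signed measures $m_\pm$ with finite support in $[-R/\beta,R/\beta]$ and $\|m_\pm\|\le R^2$, such that:*

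1. *$m_+*\check m_++m_-*\check m_-=2\delta_0$;*
2. *$\int e^{-\lambda(u-y)^2/2}m_\pm(du)\ge\frac12e^{-(\lambda+1)y^2/2}$ for $0<\lambda\le2\beta$ and $|y|\le2R$;*
3. *uniformly in real $b$,*
$$\int e^{\mathrm ibu}m_\pm(du)=1\pm\frac\eta4(\mathrm ib)^2+\frac{\kappa_\pm}6(\mathrm ib)^3+O(\eta^2b^4).$$

*Here $\eta=\epsilon/J$ with $\epsilon=\epsilon(\beta)>0$, $0\le\kappa_\pm\le C\eta^{3/2}$, and $\kappa_++\kappa_-\ge c\eta^{3/2}$.*

*Proof. Step 1: a polynomial.* Put $N=(2J+1)3^J$. For $x=\sin\theta$, define

$$Q(x):=\frac12\sin(N\theta)\prod_{l=1}^J\Big(\frac{\sin(3^l\theta)}{3^l\sin\theta}\Big)^{3^{J-l}}.$$

This is a real polynomial of degree at most $2N$, with $Q(0)=0$, $Q'(0)=N/2$, and $|Q|\le1/2$ on $[-1,1]$. For complex $\theta$, the $l$th fraction has modulus at most $e^{3^l|\operatorname{Im}\theta|}\min(1,(3^l|x|)^{-1})$. When $3^{1-J}\le|x|\le1$, use the second bound for an $l$ with $3^{1-l}\le|x|\le3^{2-l}$. We obtain

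$$|Q(x)|\le\tfrac12\exp\big(2N|\operatorname{Im}\theta|-(3^J|x|/9-1/3)_+\big),\qquad|x|\le1.\tag{A.9}$$

Also, $|\operatorname{Im}\theta|\le2|\operatorname{Im}x|$ when $|x|\le1/2$.

Fix a sign and write $1\pm Q(x)=\prod_j(1-x/x_j)$. By (A.9), any zero with $|x_j|\le1/2$ satisfies $|\operatorname{Im}x_j|\ge c(1/N+|x_j|/J)$. Hence all zeros satisfy

$$|x-x_j|\ge c(1/N+x/J),\qquad0\le x\le1/4.$$

At most $CNr$ zeros lie within distance $r$ of such an $x$. For $c/N\le r\le1/8$, this follows from Jensen's formula, (A.9), and $|1\pm Q(x)|\ge1/2$. For larger $r$ it follows from the degree. Integrating this counting bound gives

$$\sum_j\Big(\frac1{|x-x_j|}+\frac x{|x-x_j|^2}\Big)\le CNJ,\qquad\sum_j|x_j|^{-1/2}\le CN,\qquad\sum_j|x_j|^{-3/2}\le CN^{3/2}.\tag{A.10}$$

*Step 2: factorisation.* Choose $\gamma_j$ with $\gamma_j^2=1+1/x_j$ and $\operatorname{Re}(\gamma_j/x_j)\ge0$, making conjugate choices at conjugate zeros. Real zeros lie outside $[-1,1]$ and give real $\gamma_j$. For a small $\epsilon>0$, put $\eta=\epsilon/J$, $h=\sqrt{\eta/N}$, and

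$$M(t):=\prod_j(\cosh ht+\gamma_j\sinh ht)e^{-\gamma_jht}.$$

Then $M(t)=\int e^{tu}m_\pm(du)$ for a real signed measure with mass one, mean zero, and at most $2N+1$ atoms. By (A.10), the atoms have modulus at most $CNh\le C\sqrt\epsilon R$, which is at most $R/\beta$ for small $\epsilon$. Direct multiplication gives

$$M(t)M(-t)=1\pm Q(\sinh^2ht),\tag{A.11}$$

and this proves property 1. Evaluating that property at zero shows that the squared masses of all atoms sum to $2$. Thus $\|m_\pm\|\le\sqrt{4N+2}\le R^2$ for large $J$.

*Step 3: positivity.* Let $t$ be real with $|t|\le1/(3h)$, so that $x=\sinh^2ht\le1/4$. By (A.11) and continuity, $M(t)>0$. Put

$$\gamma_j(t):=\frac{\sinh ht+\gamma_j\cosh ht}{\cosh ht+\gamma_j\sinh ht}.$$

Then

$$|1-\gamma_j(t)^2|=\frac{|x_j|\,|\cosh ht-\gamma_j\sinh ht|^2}{|x-x_j|^2}\le\frac3{|x-x_j|}+\frac{5x}{|x-x_j|^2}.$$

By (A.10), $h^2\sum_j(1+|\gamma_j(t)|)^2\le C\epsilon$. The function $\chi=\log M$ has $\chi(0)=\chi'(0)=0$ and $\chi''(t)=h^2\sum_j(1-\gamma_j(t)^2)$. Hence $|\chi''(t)|\le C\epsilon$.

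For real $u$, comparison of Taylor coefficients gives

$$|(\cos u+\mathrm i\gamma\sin u)e^{-\mathrm i\gamma u}-1|\le e^v-1-v\le e^{v^2}-1,\qquad v=2(1+|\gamma|)|u|.$$

Apply this with $u=hb$ and $\gamma=\gamma_j(t)$, and multiply over $j$. We get

$$\Big|\frac{M(t+\mathrm ib)}{M(t)}e^{-\mathrm ib\chi'(t)}-1\Big|\le e^{C\epsilon b^2}-1,\qquad b\in\mathbb R.\tag{A.12}$$

Take $\epsilon$ small in terms of $\beta$, so that in particular $8\beta R\le1/(3h)$. For $\lambda,y$ as in property 2, the equation $t/\lambda+\chi'(t)=y$ has a solution with $|t|\le2\lambda|y|$. With $B\sim N(0,\lambda)$, Fourier inversion along the vertical line through $t$ gives

$$\int e^{-\lambda(u-y)^2/2}m_\pm(du)=e^{t^2/(2\lambda)-ty+\chi(t)}\;\mathbb E\Big[\frac{M(t+\mathrm iB)}{M(t)}e^{-\mathrm iB\chi'(t)}\Big].$$

The expectation is real, and by (A.12) it is at least $1/2$ for small $\epsilon$. The exponent is at least $-\lambda y^2/2-C\epsilon\lambda^2y^2$. This proves property 2.

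*Step 4: the third moment.* By (A.11), $\chi''(0)=\pm\eta/2$. We have $|\gamma_j|\le1+|x_j|^{-1/2}\le C\sqrt N$ and

$$\chi''(t)=-h^2\sum_jx_j^{-1}(\cosh ht+\gamma_j\sinh ht)^{-2}.$$

Thus $\chi$ is analytic for $|t|\le c\eta^{-1/2}$, and on this disc (A.10) gives

$$|\chi''(t)-\chi''(0)|\le Ch^3|t|\sum_j\frac{1+|\gamma_j|}{|x_j|}\le C\eta.$$

So $M$ is bounded by an absolute constant on the disc. By (A.11), it is also bounded on the imaginary axis. Cauchy's estimates now give the expansion in property 3, with

$$0\le\kappa_\pm=\chi'''(0)=2h^3\sum_j\operatorname{Re}(\gamma_j/x_j)\le C\eta^{3/2}.$$

As $J\to\infty$, $Q(x/N)\to\frac12\sin x$ locally uniformly, since the product in the definition of $Q$ is then $\exp(O(9^J/N^2))$. By Hurwitz's theorem, $1-Q$ has a zero $x_1$ with $Nx_1\to\omega:=\pi/2+\mathrm i\log(2+\sqrt3)$. Since $0<\arg\omega<\pi/4$,

$$N^{-3/2}\operatorname{Re}(\gamma_1/x_1)\to\operatorname{Re}\omega^{-3/2}>0.$$

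Hence $\kappa_-\ge c\eta^{3/2}$ for large $J$. ∎

**Proposition 2.** *Let $(a_i)$ be finite or infinite, with $0<|a_i|\le\bar a<1$ and $\Lambda(a)<\infty$. Let $\ell$ be either the identity or the function in (2). There is a test function $F$, depending only on $\bar a$ and $\ell$, and there are data satisfying Lemma 2, such that*

$$\Delta:=\int F(\xi(\ell))\,\Theta(d\xi)-\int F(\ell(z))q(z)\,dz\ \ge\ \frac{c(\bar a,\ell)}{(\log(e+\Lambda(a)))^{3/2}}.$$

*Proof.* Constants in this proof may depend on $\bar a$ and $\ell$. Put $\sigma^2=1-\bar a^2$, $D=16/\sigma^3$, and $\beta=24D$. Let $J$ be the least integer above a sufficiently large constant with $R^2=3^J>\Lambda(a)$. Then $J\asymp\log(e+\Lambda(a))$. Set

$$S=[-2R,2R],\qquad A=e^{3R^2},\qquad b_i=\frac{16R}{\sigma|a_i|},\qquad\Gamma=2e^{5R^2/\sigma^2}.$$

Since $\sum e^{-R^2/a_i^2}\le1$, we have $\sum\tau_i\le3e^{-12R^2/\sigma^2}$, and hence $2\Gamma\sum\tau_i\le1$. By (A.6), the positivity required for admissibility follows from

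$$\int e^{tz-vz^2/2}\xi(dz)\ge0,\qquad|t|\le DR,\quad0\le v\le D.\tag{A.13}$$

*Step 1: admissible measures.* Let $g(z)=e^{-\beta z^2/2}$. With $m_\pm$ from Lemma 3, define

$$T_\pm f(y):=\int f(y+u)\,m_\pm(du),\qquad\xi_{\pm,y}(f):=T_\pm(1_Sgf)(y).$$

These measures vanish for $|y|>3R$. Property 1 gives

$$\frac12\sum_\pm\int\xi_{\pm,y}(f_1)\xi_{\pm,y}(f_2)\,dy=\int_Sf_1f_2\,g^2\,dz.\tag{A.14}$$

For $|y|\le R$, the indicator $1_S$ has no effect. Completing the square and using property 2 with $\lambda=\beta+v$ proves (A.13), because $|y-t/\lambda|\le2R$. Moreover,

$$\xi_{\pm,y}(1)\ge\tfrac12e^{-(\beta+1)y^2/2},\qquad\|\xi_{\pm,y}\|\le R^2e^{-\beta y^2/2+R^2}.$$

So these measures are admissible.

For $R<|y|\le3R$, all atoms have modulus at least $R/2$, so $\|\xi_{\pm,y}\|\le R^2e^{-3DR^2}$. The four measures

$$R^{-1}\delta_{y/(3R)}+\xi_{\pm,y},\qquad R^{-1}\delta_{y/(3R)}-\xi_{\pm,y}$$

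are then admissible. Indeed, the point mass contributes at least $R^{-1}e^{-DR-D/2}$ to (A.13), while the other term has modulus at most $R^2e^{-DR^2}$. Their total variation is at most three times their mass.

Let $\Theta_0$ assign weight $dy/40$ to each of the two measures with $|y|\le R$, and $dy/80$ to each of the four with $R<|y|\le3R$. The cross terms cancel. By (A.14), $\Theta_0$ satisfies (A.7) with

$$q=\frac1{20}\Big(g^21_S+\frac3R1_{\{1/3<|z|\le1\}}\Big)\le\phi/e.$$

Let $\Theta$ be the image of $\xi(1)^2\Theta_0(d\xi)$ under $\xi\mapsto\xi/\xi(1)$. This preserves (A.7), so Lemma 2 applies.

*Step 2: the size of $\Delta$.* Choose a test function $F$ with

$$I:=\int g^2F'''(\ell)(\ell')^3\,dz>0.$$

This is possible because $\ell'$ has constant sign, so $I$ is a non-zero continuous functional on the real Schwartz space, in which test functions are dense.

Put $H(u,v)=u^2F(v/u)$, with $H(0,v)=0$. This function is smooth away from the origin and homogeneous of degree two. Its gradient is therefore Lipschitz. The parameters with $|y|>R$ carry $\Theta$-mass $O(1/R)$, and $\int_{|y|>R}(T_\pm g)^2dy=O(1/R)$. Hence

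$$\Delta=\frac1{40}\sum_\pm\int\big[H(T_\pm g,T_\pm(g\ell))-H(g,g\ell)\big]dy+O(1/R).$$

For $f=g$ and $f=g\ell$, property 3 and Plancherel's theorem give

$$T_\pm f=f\pm\tfrac14\eta f''+\tfrac16\kappa_\pm f'''+O(\eta^2)\quad\text{in }L^2(\mathbb R).$$

Expand $H$ to first order. The integrated remainder is $O(\eta^2)$, and the terms with $f''$ cancel between the two signs. Using $gg'''=(gg''-\frac12(g')^2)'$ and integrating by parts, the coefficient of $\kappa_\pm/6$ is

$$\begin{aligned}
&\int\big[(2F(\ell)-\ell F'(\ell))gg'''+F'(\ell)g(g\ell)'''\big]dz\\
&\qquad=\int F'(\ell)\big[\tfrac12(g^2)''\ell'+\tfrac32(g^2)'\ell''+g^2\ell'''\big]dz=\tfrac12I.
\end{aligned}$$

Thus $\Delta=(\kappa_++\kappa_-)I/480+O(J^{-2})\ge cJ^{-3/2}$. ∎

### A.3. Proofs of the main results

**Proof of Theorem 1.** For large $\Lambda$, integrate the square of (A.3) against $\phi$. For bounded $\Lambda$, use $d\le2$. ∎

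**Proof of Theorem 2.** Let $0<\lambda<\Lambda(a)$. There is a finitely supported probability vector with $w_i\le e^{-\lambda/a_i^2}$. For $Y_i=X_i/a_i$, we have $K(-\lambda)\le1$ and

$$K(\lambda)-1=\sum_iw_i^2\big(e^{\lambda(a_i^{-2}-1)}-1\big)\le1.$$

By the transfer principle, $\|Y-Z\|_2^2=\sum w_i^2(a_i^{-2}-1)\le1/\lambda$. Theorem 1 and $d\le2$ give $d(Z,W)\le C(\log(e+\lambda))^{-3/2}$. Letting $\lambda\uparrow\Lambda(a)$ proves the upper bound, and proves normality when $\Lambda(a)=\infty$.

For the lower bound, take the law (A.8) given by Proposition 2 with $\ell=\mathrm{id}$. Under $P^\xi$, the mean of $Z_k$ tends to $\xi(\mathrm{id})$ and its variance tends to zero, by Lemma 2 and $\sum a_i^2=\infty$. Bounded convergence gives $\mathbb EF(Z)-\mathbb EF(W)=\Delta$. Now apply (1).

Finally, if the series converges for some $\lambda$, then $\Lambda(a)<\infty$ and $a_i\to0$. In particular $\sup|a_i|<1$, so the lower bound supplies a non-normal factor. ∎

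**Proof of Theorem 3.** For the upper bound, apply Theorem 1 with $Y_i=X_i/\sqrt{\rho_k}$, $w_i=1/k$, and $\Lambda=\rho_k\log k$.

For the lower bound, append the loadings $a_{k+j}=\sqrt{\bar\rho/(j+1)}$, $j\ge1$. The extended sequence has $\sum a_i^2=\infty$ and $\Lambda(a)\le1+\rho_k\log k$. Take the first $k$ coordinates of the example from Theorem 2. By the transfer principle, $\|S_k-Z\|_2\le(k\rho_k)^{-1/2}$. This is negligible compared with the claimed rate, since $\rho_k\log k\le k\rho_k\to\infty$.

For part 2, let $W'$ have the standard normal law conditioned on $S=[-M,M]$, with density $\bar q$ and variance $v$. Let $T$ be bounded, centred, independent of $W'$, and of variance $v$. Define a random signed measure by

$$\xi(f):=f(W')+\beta_f(T-W'),\qquad\beta_f:=v^{-1}\int zf(z)\bar q(z)\,dz.$$

Then $\xi(1)=1$, $\xi(\mathrm{id})=T$, and $\|\xi\|\le A$ for a constant $A$. Since $f(W')-\beta_fW'$ is orthogonal to both $W'$ and $T$,

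$$\mathbb E[\xi(f_1)\xi(f_2)]=\int f_1f_2\,\bar q\,dz.$$

Fix $0<\theta<\mathbb P(|W|\le M)$ and take $\Theta=\theta\operatorname{Law}(\xi)$, $q=\theta\bar q$, and $b_i=8\sqrt{\log k}$. As $\rho_k\log k\to0$, the integrand in (A.6) tends to $1$ uniformly on $B_i\times S$. Thus all these measures are admissible for large $k$. Also, $\tau_i=3Ak^{-4}$ and $\Gamma$ can be taken independent of $k$, so Lemma 2 applies.

Under $P^\xi$, the mean of $S_k$ tends to $\xi(\mathrm{id})$ and its variance is $O(1/(k\rho_k))$. Under (A.8), $S_k$ therefore converges in law to

$$\theta\operatorname{Law}(T)+(\phi-q)\,dz.$$

Both $\theta$ and $v$ can be arbitrarily close to one. Every centred law with variance at most one is a weak limit of bounded centred laws of variance one: truncate, recentre, and add rare symmetric outliers. A diagonal argument finishes the proof. ∎

**Proof of Corollary 1.** Take $Y_i=X_i/\sqrt{r_n}$ and $w_i=1/n$, and fix $\lambda>0$. Clearly $K(-\lambda)\le1$. Lags at most $\sqrt n$ contribute at most $3n^{-1/2}e^{\lambda/r_n}=o(1)$ to $K(\lambda)$. For large $n$ and $\sqrt n<m<n$,

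$$0\le r_m/r_n-1\le\log(n/m)/\log m\le1.$$

For every $\epsilon>0$, the bound $\log(n/m)/\log m$ tends to zero uniformly over $m\ge\epsilon n$. Hence $K(\lambda)\to1$, and Theorem 1 applies with arbitrarily large $\Lambda$. ∎

**Proof of Theorem 4.** Constants may depend on $p$ and $\rho$. Use Proposition 1 with $Y_i=X_i/\sqrt\rho$, $w_i=1/k$, and $\Lambda=\rho\log k$. Then $s^2\asymp\log\log k$. Write $\ell'(z)=\int e^{\mathrm itz}\psi(t)\,dt$, where $\psi$ has Gaussian decay, and put

$$\tilde L:=\ell(0)+\int_{|t|\le s/2}\frac{U(\mathrm it)-1}{\mathrm it}\,\psi(t)\,dt.$$

In the Gaussian model, $\|L_k-\ell(W)\|_2\le k^{-1/2}$ and $\|U(\mathrm it)-e^{\mathrm itW}\|_2^2=K(t^2)-1\le3t^2/\Lambda$. Hence

$$\|L_k-\tilde L\|_2\le C\big(k^{-1/2}+\Lambda^{-1/2}+e^{-cs^2}\big)\le Cs^{-3}.$$

By the transfer principle, this holds for every $X\in\mathcal P(k,\rho)$. Together with (A.2), it gives

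$$\mathbb E|L_k-\ell(Y)-V\ell''(Y)|\le Cs^{-3}.$$

For real $u$, put $f_u=e^{\mathrm iu\ell}$. Since $\mathbb EV^2\le Cs^{-4}$,

$$\mathbb Ee^{\mathrm iuL_k}=\mathbb Ef_u(Y)+\mathrm iu\,\mathbb E[V(\ell''f_u)(Y)]+O((1+u^2)s^{-3}).$$

The functions $f_u'$ and $\ell''f_u$ are Schwartz functions whose seminorms grow at most polynomially in $u$. Fourier inversion and (A.3) therefore bound both $|\mathbb Ef_u(Y)-\mathbb Ef_u(W)|$ and $|\mathbb E[V(\ell''f_u)(Y)]|$ by $C(1+|u|)^Cs^{-3}$. The definition of $d$ now gives the upper bound.

For the lower bound, apply Proposition 2 to the $k$ equal loadings and the function $\ell$ in (2). The law (A.8) is exchangeable, and $\tau_i\le1/k$. Under $P^\xi$, the loss has mean $\xi(\ell)+O(1/k)$ and variance at most $1/k$. Thus

$$\mathbb EF(L_k)-\mathbb EF(\ell(W))=\Delta+O(k^{-1/2}),$$

and (1) completes the proof. ∎

**Proof of Theorem 5.** Let members $X_n'$ of the family converge weakly in $L^2$ to $\zeta$. We claim that if every $(X_n',\zeta')$ is centred bivariate normal, then so is $(\zeta,\zeta')$.

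This is clear if $\zeta=0$. Otherwise, put $Y_n=X_n'/\|\zeta\|_2$ and $\bar\zeta=\zeta/\|\zeta\|_2$. Passing to a subsequence, we may assume $|\mathbb E[Y_nY_m]-1|\le1/n$ for $m>n$. Use equal weights on $n<i\le2n$, and denote the corresponding functions by $K_n$ and $U_n$. Then $K_n(\lambda)\to1$ for every $\lambda$. The weighted averages converge weakly to $\bar\zeta$ and their norms tend to one, so they converge in $L^2$.

By (A.2), $U_n(\mathrm it)\to e^{\mathrm it\bar\zeta}$ in $L^1$ for each $t$. Consequently,

$$\mathbb Ee^{\mathrm it\bar\zeta+\mathrm iu\zeta'}=\lim_n\mathbb E\big[U_n(\mathrm it)e^{\mathrm iu\zeta'}\big]=\exp\Big(-\frac{t^2}2-tu\,\mathbb E[\bar\zeta\zeta']-\frac{u^2}2\mathbb E(\zeta')^2\Big),$$

which proves the claim. The weak topology is metrisable on bounded subsets of the separable closed span, so every point of the closure is such a limit. Apply the claim first with $\zeta'=X_i$, and then with $\zeta'$ any point of the closure. ∎

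**Proof of Theorem 6.** For $a\in\mathcal A$, choose $i_n\to\infty$ with $a_{i_n}\to a$. Then $G_{i_n}\to\langle a,W\rangle$ weakly in $L^2$, so $X_{i_n}\to\langle a,Z\rangle$ weakly by the isometry. By Theorem 5, the family

$$\{X_i:i\ge1\}\cup\{\langle a,Z\rangle:a\in\mathcal A\}$$

is pairwise Gaussian. It therefore has the same bivariate laws as its counterpart in the Gaussian model. By the transfer principle, $\|L_k^w-\ell^w(Z)\|_2$ has the same value as in that model, where it tends to zero by conditional independence. This proves part 1.

Since $\mathcal A$ spans $\mathbb R^r$, $Z$ has moments of all orders. For every $n$, the polynomial $v\mapsto\mathbb E\langle v,Z\rangle^n-\mathbb E\langle v,W\rangle^n$ vanishes on $\operatorname{Sec}\mathcal A$. Under the assumption of part 2, it vanishes identically. Normal laws are determined by their moments, so $Z\sim N_r(0,I)$.

For part 3, $\operatorname{Sec}\mathcal A$ is a cone, so some non-zero real homogeneous polynomial $Q$ vanishes on it. Take a non-zero real $\chi\in C_c^\infty(\mathbb R^r)$, and let $\phi_r$ be the density of $W$. For small $\epsilon>0$, the function $\phi_r+\epsilon Q(\partial)\chi$ is a probability density different from $\phi_r$. Its Fourier transform agrees with that of $\phi_r$ on $\operatorname{Sec}\mathcal A$. Let $W^*$ have this density and be independent of $(\varepsilon_i)$. Then

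$$X_i=\langle a_i,W^*\rangle+\sqrt{1-|a_i|^2}\,\varepsilon_i$$

defines an element of $\mathcal P(a)$, and $L_k^w\to\ell^w(W^*)$ in $L^2$.

Suppose that $\ell^w(W^*)$ and $\ell^w(W)$ had the same law for every $w\ge0$. Comparing moments of non-negative linear combinations, the bounded vectors $(\ell^{w_j}(W^*))_{j\le r}$ and $(\ell^{w_j}(W))_{j\le r}$ would have the same law. Let the measures $w_j\,d\Pi$ converge to point masses at $r$ types in the support of $\Pi$ whose loadings form a basis. The limit of the map $z\mapsto(\ell^{w_j}(z))_{j\le r}$ is continuous and injective. Hence $W^*$ and $W$ would have the same law, a contradiction. ∎

## References

Avanzi, B., Boglioni Beaulieu, G., Lafaye de Micheaux, P., Ouimet, F., Wong, B., 2021. A counterexample to the existence of a general central limit theorem for pairwise independent identically distributed random variables. *J. Math. Anal. Appl.* 499, 124982.

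Berman, S.M., 1964. Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* 35, 502–516.

Cuesta-Albertos, J.A., Fraiman, R., Ransford, T., 2007. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20, 201–209.

De Vecchi, C., Nendel, M., Vanduffel, S., 2026. Hidden dependence and aggregate tail risk. arXiv:2606.30193.

Embrechts, P., Puccetti, G., 2010. Bounds for the sum of dependent risks having overlapping marginals. *J. Multivariate Anal.* 101, 177–190.

Epps, T.W., Pulley, L.B., 1983. A test for normality based on the empirical characteristic function. *Biometrika* 70, 723–726.

Frey, R., McNeil, A.J., 2003. Dependent defaults in models of portfolio credit risk. *J. Risk* 6, 59–92.

Gordy, M.B., 2003. A risk-factor model foundation for ratings-based bank capital rules. *J. Financ. Intermed.* 12, 199–232.

Hardy, G.H., 1933. A theorem concerning Fourier transforms. *J. London Math. Soc.* 8, 227–231.

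Ivanov, K.G., Totik, V., 1990. Fast decreasing polynomials. *Constr. Approx.* 6, 1–20.

Janson, S., 1988. Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* 23, 439–448.

Linnik, Yu.V., Ostrovskii, I.V., 1977. *Decomposition of Random Variables and Vectors.* American Mathematical Society.

Mittal, Y., Ylvisaker, D., 1975. Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.* 3, 1–18.

Newman, M., 2026. Rigidity of infinite exchangeable sequences with Gaussian marginals. arXiv:2606.18654.

Vasicek, O., 2002. The distribution of loan portfolio value. *Risk* 15(12), 160–162.

Woźny, J., Jaworski, P., Jelito, D., Pitera, M., Wyłomańska, A., 2024. Gaussian dependence structure pairwise goodness-of-fit testing based on conditional covariance and the 20/60/20 rule. arXiv:2404.12696.

Zheng, Y., Zhou, Q., 2026. Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.
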